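# Exact Rates for Kernel Temporal-Difference Learning: Power Decay, Saturation, and Sparse Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case convergence rate of TD(0) in a reproducing kernel Hilbert space under its best step-size schedule. The value function has source exponent $s>0$, the kernel has capacity exponent $q>1$, and no estimator can beat the mean squared error $N^{-sq/(sq+1)}$ from $N$ transitions. With independent transitions, TD attains this rate exactly when $1-1/q\le s\le2$. On a single trajectory, it does so exactly when $2-2/q\le s\le2$. In both cases the last iterate under power decay suffices, without regularization or projection. Smoothness beyond $s=2$ gives no further gain, in contrast to SGD for regression. On a trajectory with $s<2-2/q$, the best non-increasing schedule has rate $N^{-2s/(s+2)}$, however fast the spectrum decays. A schedule that updates once every $\Theta(\log N)$ transitions is polynomially faster. It achieves the independent-sampling rate with $N/\log N$ samples, and no schedule avoids this logarithm.

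## 1 Introduction

Temporal-difference (TD) learning is the basic online method for estimating the value of a policy (Sutton, 1988). Its update resembles stochastic gradient descent (SGD) for least squares, with two differences. The regression target depends on the current estimate, and successive samples usually come from one trajectory.

For a fixed finite set of features, both differences are well understood (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018; Srikant and Ying, 2019; Mou et al., 2022). The fast rates in this theory depend on the smallest eigenvalue of the feature covariance, so they do not apply in an infinite-dimensional kernel space. There, the natural parameters are the smoothness $s$ of the target and the decay exponent $q$ of the spectrum.

For regression, one-pass SGD attains the minimax rate $N^{-sq/(sq+1)}$ over a wide range of these exponents (Dieuleveut and Bach, 2016; B. Li et al., 2026). For policy evaluation, batch least-squares TD attains it when $s=1$ (Duan et al., 2021). For the online algorithm, Berthier et al. (2022) prove the rate $N^{-s/(s+1)}$, up to logarithms, for a regularized variant and $s\le2$. That guarantee does not benefit from spectral decay. This leaves a gap: *is online TD learning minimax optimal in a kernel space, and where it is not, what is its rate?*

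**Our contributions.** We answer this question for all $s>0$ and $q>1$, under both independent and trajectory sampling.

- **Plain TD is minimax optimal in an explicit range.** Its last iterate attains $N^{-sq/(sq+1)}$ for $1-1/q\le s\le2$ with independent transitions, and for $2-2/q\le s\le2$ on a trajectory. The features need only be bounded.

- **Bootstrapping causes saturation.** For $s>2$, the best rate is $N^{-2q/(2q+1)}$, the same as for $s=2$. This holds for every positive discount factor, every schedule, and every convex average of the iterates.

- **On a trajectory, monotone schedules can be polynomially suboptimal.** For $s<2-2/q$, the best non-increasing schedule has rate $N^{-2s/(s+2)}$. The best unrestricted rate is attained by ignoring all but a $\Theta(1/\log N)$ fraction of the transitions.

The table illustrates the results for a target in the kernel space ($s=1$) and $q=4$.

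| Setting | Mean squared error |
|---|---|
| Earlier guarantee (Berthier et al., 2022) | $\widetilde O(N^{-1/2})$ |
| Independent transitions, best schedule | $\Theta(N^{-4/5})$ |
| Trajectory, best non-increasing schedule | $\Theta(N^{-2/3})$ |
| Trajectory, best schedule | $\Theta((N/\log N)^{-4/5})$ |

## 2 Related work

**Nonparametric policy evaluation.** Berthier et al. (2022) is the closest work. It treats regularized kernel TD under a source condition in both sampling models. Our exponents are strictly larger than $s/(s+1)$ for every $s\le2$ and $q>1$, and we prove matching lower bounds. Farahmand et al. (2016) and Duan et al. (2021) study regularized batch estimators, and the latter also prove minimax lower bounds. Zou et al. (2025) give entropy-dependent guarantees for a kernel TD critic within a policy optimization method.

**Linear TD without an eigenvalue bound.** Bhandari et al. (2018) obtain rates of order $\widetilde O(N^{-1/2})$ that do not depend on conditioning, using a projection for trajectory data. Lee and Orabona (2025) remove the projection. In any fixed dimension $d\ge2$, our results show that the exact conditioning-free rate for non-increasing schedules on a trajectory is $N^{-2/3}$.

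**SGD for kernel regression.** Minimax rates under source and capacity conditions go back to Caponnetto and De Vito (2007). Dieuleveut and Bach (2016) attain them with averaged SGD. B. Li et al. (2026) attain them for the last iterate, without logarithms, using power decay with exponent $p>q-1$ and hypercontractive features. We use their schedule and their estimate of its noise contribution in intrinsic time (the first bound of Lemma 7). Their analysis diagonalizes the mean dynamics, which is not possible for TD. Saturation at $s=2$ is known for kernel ridge regression (Y. Li et al., 2023), where it comes from the explicit penalty.

**Bias from Markovian sampling.** Dependent data create a bias proportional to the step size in linear stochastic approximation (Nagaraj et al., 2020; Huo et al., 2023; Lauand and Meyn, 2023). Dropping samples is a known remedy (Nagaraj et al., 2020). We identify when this bias changes the nonparametric rate, and show that dropping samples is then optimal among all schedules.

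## 3 Learning setup

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed parameters $\gamma,s,q,c_\lambda,\tau,p$ introduced below. The sample size $N$ is sufficiently large in terms of these parameters. Unmarked norms are Hilbert-space or operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

### 3.1 Kernel temporal-difference learning

A Markov reward process moves from a state $x$ to a state $x'\sim P(x,\cdot)$ and emits a reward $r\in[-1,1]$, which may be correlated with $x'$. Let $\mu$ be its invariant distribution. Fix a discount factor $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The value function is
$$
V^*(x)=\mathbb E\Big[\sum_{k\ge0}\gamma^kr_k\,\Big|\,x_0=x\Big],
$$
and $|V^*|\le H$.

We observe transitions $(x_k,r_k,x_k')$ for $0\le k<N$ in one of two ways.

- **Independent transitions.** The triples are i.i.d. with $x_k\sim\mu$.
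- **A trajectory.** We have $x_0\sim\mu$ and $x_{k+1}=x_k'$.

Let $\phi$ be a feature map into $\ell^2$ with $\|\phi(x)\|\le1$. Write $V_k=\langle\theta_k,\phi(\cdot)\rangle$. Starting from $\theta_0=0$, TD(0) performs the updates
$$
\theta_{k+1}=\theta_k+\eta_k\delta_k\phi(x_k),\qquad \delta_k=r_k+\gamma V_k(x_k')-V_k(x_k). \tag{1}
$$

Define $S:\ell^2\to L^2(\mu)$ by $S\theta=\langle\theta,\phi(\cdot)\rangle$. The feature covariance is $\Sigma=S^*S$, and the kernel integral operator is $L=SS^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$. Their sum is at most one.

**Assumption 1 (Source).** $V^*=L^{s/2}g$ in $L^2(\mu)$, where $s>0$ and $\|g\|\le1$.

**Assumption 2 (Capacity).** $\lambda_j\le c_\lambda j^{-q}$ for all $j$, where $q>1$ and $c_\lambda\ge1$.

**Assumption 3 (Mixing).** $\|P^\tau(x,\cdot)-P^\tau(y,\cdot)\|_{\rm TV}\le1/2$ for all states $x,y$, where $\tau\ge24$ is an integer.

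The case $s=1$ says that $V^*$ lies in the unit ball of the kernel space. For $s<1$ it may lie outside that space. Our upper bound for independent transitions does not use Assumption 3.

Let $\mathcal P$ be the class of all reward processes and feature maps satisfying these assumptions. In either sampling model, the usual regression lower bound carries over (Appendix D.2):
$$
\inf_{\widehat V}\sup_{\mathcal P}\mathbb E\|\widehat V-V^*\|^2\gtrsim N^{-\frac{sq}{sq+1}}. \tag{2}
$$

### 3.2 Schedules and intrinsic time

A *schedule* is a deterministic sequence $\eta\in[0,1]^N$, which may depend on $N$ and on the parameters of $\mathcal P$. Its *intrinsic time* is $t_k=\sum_{i<k}\eta_i$.

We allow the output $\widehat V=\sum_{n=0}^N\omega_nV_n$ for any deterministic probability vector $\omega$. This includes the last iterate, uniform averaging and tail averaging. The worst-case risk is
$$
\mathcal R(\eta,\omega)=\sup_{\mathcal P}\mathbb E\|\widehat V-V^*\|^2 .
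$$
Write $\mathcal R_N^{\rm ind}$ and $\mathcal R_N^{\rm traj}$ for its infimum over $(\eta,\omega)$ in the two sampling models. Write $\mathcal R_N^{{\rm traj},\downarrow}$ for the infimum on a trajectory when $\eta$ must be non-increasing.

Our upper bounds use the power-decay schedule
$$
\eta_k=\eta_0(1-k/N)^p,\qquad p>q-1. \tag{3}
$$
They also use its *sparse* version. Set $m=\tau\lceil9\log_2N\rceil+1$ and $N'=\lfloor N/m\rfloor$, and let
$$
\eta_{jm}=\eta_0(1-j/N')^p\quad(0\le j<N'),\qquad \eta_k=0\ \text{ otherwise}. \tag{4}
$$

## 4 Optimal rates

**Theorem 1 (Exact rates of kernel TD).** Let $\bar s=\min\{s,2\}$ and $\kappa=\max\{\bar s+1/q,\,1\}$.

- **Independent transitions** (all $s>0$):
$$\mathcal R_N^{\rm ind}\asymp N^{-\bar s/\kappa}.$$
- **Trajectory, smooth targets** ($s\ge2-2/q$):
$$\mathcal R_N^{\rm traj}\asymp\mathcal R_N^{{\rm traj},\downarrow}\asymp N^{-\bar s/\kappa}.$$
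- **Trajectory, rough targets** ($s<2-2/q$):
$$\mathcal R_N^{{\rm traj},\downarrow}\asymp N^{-\frac{2s}{s+2}},\qquad \mathcal R_N^{\rm traj}\asymp\Big(\frac N{\log N}\Big)^{-s/\kappa}.$$

Each rate is attained by the last iterate. The final rate uses schedule (4), and the others use schedule (3).

The proof is in Appendix D.1. Comparing with (2) gives the two optimality ranges stated in the introduction. Three further consequences are worth recording.

- **Monotone schedules cannot exploit a rapidly decaying spectrum.** For $s<2$, their rate on a trajectory stops improving once $q$ exceeds $2/(2-s)$. Sparse updates continue to benefit from larger $q$ whenever independent sampling does.

- **This barrier already appears with two features.** Fix a dimension $d\ge2$ and assume only that $V^*=S\theta^*$ with $\|\theta^*\|\le1$. Assumptions 1 and 2 hold with $s=1$, $q=2$ and $c_\lambda=d$, so power decay attains $N^{-2/3}$ on a trajectory. The matching lower bound for non-increasing schedules uses instances with at most two features.

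- **Saturation at $s=2$ is a property of the algorithm.** If $s>2$ and $\Sigma$ is known, run TD with the features $\Sigma^{(s-2)/4}\phi$. Their integral operator is $L^{s/2}$, so the exponents become $2$ and $sq/2$. Theorem 1 then gives the rate in (2).

## 5 The risk of a given schedule

### 5.1 Power decay

**Theorem 2 (Risk under power decay).** There is a constant $\eta_*>0$ with the following property. Use schedule (3) with $1/N\le\eta_0\le\eta_*$, and let $T=t_N\asymp\eta_0N$.

- With independent transitions,
$$\mathbb E\|V_N-V^*\|^2\lesssim T^{-\bar s}+\frac{T^{1/q}}N .$$
- On a trajectory, if also $\eta_0\le\eta_*/\log^4N$,
$$\mathbb E\|V_N-V^*\|^2\lesssim T^{-\bar s}+\frac{T^{1/q}}N+\Big(\frac TN\Big)^2 .$$

The three terms are the remaining initial error, the accumulated noise, and the squared bias from dependent sampling. Spacing out the updates removes the third term.

**Proposition 3 (Sparse updates).** Use schedule (4) on a trajectory, with $1/N'\le\eta_0\le\eta_*$. Then $T=t_N\asymp\eta_0N'$ and
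$$\mathbb E\|V_N-V^*\|^2\lesssim T^{-\bar s}+T^{1/q}/N'.$$

For reversible chains we can also make the leading dependence on the discount factor explicit.

**Proposition 4 (Reversible chains).** Suppose that $P$ is self-adjoint on $L^2(\mu)$ and that $\operatorname{Var}(r+\gamma V^*(x')\mid x)\le\sigma^2$ for all $x$, where $\sigma>0$. Let $1\le s\le2$ and $s>2-2/q$. On a trajectory, schedule (3) with $\eta_0=\frac HN\big(\frac N{H^2\sigma^2}\big)^{q/(sq+1)}$ satisfies
$$
\mathbb E\|V_N-V^*\|^2\le(C+o(1))\Big(\frac{H^2\sigma^2}N\Big)^{\frac{sq}{sq+1}}\qquad(N\to\infty),
$$
where $C$ depends only on $s,q,p,c_\lambda$.

The mixing time is absent from the leading term. For $s=1$, the dependence on $H$, $\sigma$ and $N$ is that of the batch bound of Duan et al. (2021). Appendix B proves all three results.

### 5.2 Barriers for every schedule

Each term in Theorem 2 has a counterpart that holds for all schedules and averaging rules.

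**Theorem 5 (Lower bounds).** Fix $(\eta,\omega)$, and let $T\in[0,N]$ be a median of $t_n$ when $n\sim\omega$. In both sampling models,
$$
\mathcal R(\eta,\omega)\gtrsim(1+T)^{-\bar s}. \tag{5}
$$
If $T\ge1$, there are weights with $0\le w_k\le\eta_k/T$ and $\frac12\le\sum_kw_k\le2$ such that, in both models,
$$
\mathcal R(\eta,\omega)\gtrsim T^{1/q}\sum_kw_k^2 . \tag{6}
$$
On a trajectory, the same weights satisfy
$$
\mathcal R(\eta,\omega)\gtrsim\Big(\sum_kw_k\sum_{j=0}^{k-2}2^{j-k}\eta_j\Big)^2 . \tag{7}
$$

The proof is in Appendix C.

## 6 Proof sketches and interpretation

### 6.1 Proof sketch of Theorem 2

**Step 1: Compare the mean dynamics with a ridge filter.** Put $M=I-\gamma P$. The mean error evolves by products $\Pi$ of the operators $I-\eta_kLM$. In general $L$ and $M$ do not commute, and $M$ is not symmetric. However, the numerical range of $M$ lies in a sector. A contour integral then shows that $\Pi\,(I+tL)$ is bounded, where $t$ is the elapsed intrinsic time. This one estimate controls both the initial error and the additive noise.

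**Step 2: Bound the sampling bias in the right norm.** On a trajectory, the current estimate is correlated with the current transition. This adds a drift of size $\eta_k^2$ to each update. An arbitrary vector of that size is forgotten only at rate $t^{-1/2}$, which would give a total error of order $\eta_0\sqrt T$. We show that the drift is, up to a negligible term, the image under $S^*$ of a function of size $\eta_k^2$. Such vectors are forgotten at rate $t^{-1}$, and the total error is $O(\eta_0)$.

### 6.2 Proof sketch of the lower bounds

Take one state whose value is learned quickly and a predecessor whose value is learned at speed $\lambda\asymp1/T$. While the first estimate is still wrong, the second moves toward it by an amount of order $\lambda$. There is not enough time to undo this move, so the squared error is at least of order $T^{-2}$. The target can be an eigenfunction of $L$, so extra smoothness does not help.

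For (7), we arrange that the slow state is visited only after the fast estimate has received positive noise. The slow state then learns a target that is too high by about one step size.

Finally, (6) favors spreading the weights over all $N$ steps, whereas (7) penalizes nearby pairs of steps. For rough targets the penalty must be reduced by a power of $N$. This requires gaps of order $\log N$, which costs a factor $\log N$ in the sample size.

## 7 Conclusion and discussion

Kernel TD is as sample-efficient as regression over an explicit range of smoothness. Bootstrapping sets the upper end of that range. On a trajectory, the bias from dependent samples sets the lower end, and below it a sparse schedule is polynomially better than every monotone one.

Two limits of these results suggest further work.

- **Richer algorithms.** The lower bounds cover deterministic step sizes in $[0,1]$ and nonnegative averaging weights. They do not cover extrapolation, experience replay or eligibility traces.
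- **Finer guarantees.** The rates are worst-case over $\mathcal P$, and the hard instances depend on $N$ and on the schedule. Outside Proposition 4, we have not optimized the dependence on $\gamma$ and $\tau$.

# Appendix

## A Operator and schedule estimates

Since $\|L\|\le1$, Assumption 1 with $s>2$ implies the same assumption with $s=2$. We therefore take $s\le2$ in Appendices A and B. The constant $\eta_*\le1/(16H)$ will be decreased finitely many times.

### A.1 The error recursion

Let $M=I-\gamma P$ and $B=S^*MS$. Invariance of $\mu$ makes $P$ a contraction on $L^2(\mu)$, so $\|M\|\le2$ and $\langle Mf,f\rangle\ge\|f\|^2/H$. For $0\le\eta\le\eta_*$ it follows that
$$
\|(I-\eta B)v\|^2\le\|v\|^2-\frac{2\eta}H\|Sv\|^2+4\eta^2\|Sv\|^2\le\|v\|^2-\frac\eta H\|Sv\|^2. \tag{8}
$$
The same bound holds with $B^*$ in place of $B$.

Put $e_k=V_k-V^*$ and $\varepsilon_k=r_k+\gamma V^*(x_k')-V^*(x_k)$. Then $|\varepsilon_k|\le2H$. By the Bellman equation, $\varepsilon_k$ has mean zero given $x_k$ and the earlier transitions. For a bounded function $f$, define
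$$
\Xi_k(f)=\big(f(x_k)-\gamma f(x_k')\big)\phi(x_k)-S^*Mf .
$$
Since $\delta_k=\varepsilon_k-e_k(x_k)+\gamma e_k(x_k')$, the update (1) reads
$$
e_{k+1}=(I-\eta_kLM)e_k+\eta_kS\big(\varepsilon_k\phi(x_k)-\Xi_k(e_k)\big).
$$
Define
$$
\Pi_{k,n}=\prod_{i=k}^{n-1}(I-\eta_iLM),\qquad G_{k,n}=\Pi_{k+1,n}S=S\prod_{i=k+1}^{n-1}(I-\eta_iB).
$$
Unrolling the recursion gives
$$
e_n=-\Pi_{0,n}V^*+\sum_{k<n}\eta_k\varepsilon_kG_{k,n}\phi(x_k)-R_n,\qquad R_n=\sum_{k<n}\eta_kG_{k,n}\Xi_k(e_k). \tag{9}
$$

### A.2 Decay of the mean dynamics

Write $u_{k,n}=1+t_n-t_k$.

**Lemma 6.** If all step sizes lie in $[0,\eta_*]$, then $\|\Pi_{k,n}(I+u_{k,n}L)\|\lesssim1$. Consequently,
$$
\begin{gathered}
\|\Pi_{0,n}V^*\|^2\lesssim(1+t_n)^{-s},\qquad \|G_{k,n}\|^2\lesssim u_{k,n}^{-1},\\
\|G_{k,n}S^*\|\lesssim u_{k,n}^{-1},\qquad \|G_{k,n}S^*\|_{\rm HS}^2\lesssim u_{k,n}^{-2+1/q}.
\end{gathered}\tag{10}
$$

*Proof.* We use the resolvent method for sectorial operators (Kato, 1966), working in the complexified spaces. For each $v$ we have $\langle Bv,v\rangle=\zeta\|Sv\|^2$ for some $\zeta$ with $|\zeta-1|\le\gamma$. Hence $1/H\le|\zeta|\le2$ and $|\arg\zeta|\le\arcsin\gamma$.

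Fix $\psi\in(\arcsin\gamma,\pi/2)$ and require $4\eta_*\le\cos\psi$. Put $t=t_n-t_k$ and $u=1+t$, and define
$$
\Omega=\{|z|<1/u\}\cup\{|z|<4,\ |\arg z|<\psi\}.
$$
If $z\notin\Omega$, then $|\arg z|\ge\psi$ or $|z|\ge4$. In either case,
$$
|\langle(z-B)v,v\rangle|\gtrsim|z|\,\|v\|^2+\|Sv\|^2 .
$$
In the first case this follows from the angle between $z$ and $\zeta$, and in the second from $\|Sv\|\le\|v\|$. By the Lax–Milgram theorem, $z-B$ is invertible.

Taking $v=(z-B)^{-1}S^*f$ gives $\|Sv\|^2\lesssim|\langle f,Sv\rangle|$. Thus $Q(z)=S(z-B)^{-1}S^*$ satisfies $\|Q(z)\|\lesssim1$. Because $LM=S(S^*M)$ and $B=(S^*M)S$,
$$
(z-LM)^{-1}=z^{-1}(I+Q(z)M),\qquad (z-LM)^{-1}L=Q(z).
$$
The spectrum of $LM$ therefore lies in $\Omega$. On $\partial\Omega$ we have $|z|\ge1/u$, so $\|(z-LM)^{-1}(I+uL)\|\lesssim u$ there.

Let $F(z)=\prod_{i=k}^{n-1}(1-\eta_iz)$. On the small arc of $\partial\Omega$, $|F(z)|\le e^{t/u}\le e$. On the rest of $\partial\Omega$, $|1-\eta_iz|^2\le1-\eta_i|z|\cos\psi$, so $|F(z)|\le e^{-t|z|\cos\psi/2}$. Hence $\int_{\partial\Omega}|F(z)|\,|dz|\lesssim1/u$. The first claim now follows from
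$$
\Pi_{k,n}(I+uL)=\frac1{2\pi i}\int_{\partial\Omega}F(z)(z-LM)^{-1}(I+uL)\,dz .
$$

For $\alpha\in[0,1]$, we deduce $\|\Pi_{k,n}L^\alpha\|\lesssim\|(I+uL)^{-1}L^\alpha\|\le u^{-\alpha}$. Similarly,
$$
\|\Pi_{k,n}L\|_{\rm HS}^2\lesssim\sum_j\min\{\lambda_j,1/u\}^2\lesssim u^{-2+1/q}.
$$
These bounds give (10), because $\|G_{k,n}\|=\|\Pi_{k+1,n}L^{1/2}\|$, $G_{k,n}S^*=\Pi_{k+1,n}L$ and $u_{k+1,n}\asymp u_{k,n}$. ∎

### A.3 Sums for power decay

For schedule (3), put
$$
T=t_N,\qquad u_k=u_{k,N},\qquad a=\frac p{p+1},\qquad \chi_k=T^{-a}u_k^{a-1}.
$$
The condition $p>q-1$ means that $1-1/q<a<1$.

**Lemma 7.** Let $1/N\le\eta_0\le1$, and fix $\nu\in[0,1)$. With constants depending only on $p,q,\nu$,
$$
\sum_{k<N}\eta_k^2u_k^{-2+1/q}\lesssim\frac{T^{1/q}}N, \tag{11}
$$
$$
\frac{\eta_k}{u_k}\lesssim\eta_0\chi_k,\qquad \sum_{k<N}\eta_k\chi_k(1+t_k)^{-\nu}\lesssim T^{-\nu},\qquad \sum_{n=k}^{N-1}\eta_n\chi_n\lesssim u_k\chi_k, \tag{12}
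$$
$$
\sum_{k<n}\frac{\eta_k}{u_{k,n}}(1+t_k)^{-\nu}\lesssim(1+t_n)^{-\nu}\log N\qquad(n\le N). \tag{13}
$$

*Proof.* We have $T\asymp\eta_0N\ge1$ and
$$
T-t_k=\eta_0N^{-p}\sum_{i=1}^{N-k}i^p\gtrsim T(1-k/N)^{p+1}.
$$
Hence $\eta_k\lesssim\eta_0(u_k/T)^a$, which is the first bound in (12).

Each interval $[t_k,t_{k+1}]$ has length at most one. On such an interval, fixed powers of $1+t$ and $1+t_n-t$ vary by a bounded factor. We may therefore compare sums weighted by $\eta_k$ with integrals in $t$.

The sum in (11) is at most a constant times
$$
\eta_0T^{-a}\int_0^T(1+t)^{a-2+1/q}\,dt\lesssim\eta_0T^{-1+1/q}\asymp\frac{T^{1/q}}N .
$$
The two sums in (12) are at most constants times
$$
T^{-a}\int_0^T(T-t)^{a-1}t^{-\nu}\,dt\asymp T^{-\nu}\qquad\text{and}\qquad T^{-a}\int_0^{u_k}t^{a-1}\,dt\asymp u_k\chi_k .
$$
For (13), split $\int_0^{t_n}(1+t_n-t)^{-1}(1+t)^{-\nu}dt$ at $t_n/2$ and use $t_n\le N$. ∎

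## B Proofs of the upper bounds

Fix $\nu\in[0,1)$ with $\nu\le s$. For Theorem 2 we take $\nu=\min\{s,1-1/q\}$, so that
$$
\eta_0T^{-\nu}\lesssim T^{-s}+T^{1/q}/N. \tag{14}
$$

### B.1 Proof of Theorem 2: independent transitions

By linearity, $e_k=b_k+Sv_k$. Here $b_k$ follows the error recursion from $b_0=-V^*$ with every $\varepsilon_k$ set to zero. The second part starts from $v_0=0$ and satisfies
$$
v_{k+1}=v_k+\eta_k\big(\varepsilon_k-\langle v_k,\phi(x_k)-\gamma\phi(x_k')\rangle\big)\phi(x_k).
$$

**Step 1: The part driven by noise.** We bound the covariance in the semidefinite order, as is done for least squares by Jain et al. (2017). Write $v_{k+1}=(I-\eta_kB)v_k+\eta_k\zeta_k$, where $\zeta_k$ is a martingale difference. We claim that $\mathbb E[v_k\otimes v_k]\preceq H^2I$ for all $k$.

Suppose this holds at $k$. The vector $v_k$ is independent of transition $k$. Given that transition, the scalar $\varepsilon_k-\langle v_k,\phi(x_k)-\gamma\phi(x_k')\rangle$ therefore has second moment at most $(2H+2H)^2$. Conditional centering can only decrease a second-moment operator, so
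$$
\mathbb E[\zeta_k\otimes\zeta_k]\preceq16H^2\Sigma .
$$
Applying (8) to $B^*$ gives
$$
\mathbb E[v_{k+1}\otimes v_{k+1}]\preceq H^2(I-\eta_k\Sigma/H)+16H^2\eta_k^2\Sigma\preceq H^2I .
$$
This proves the claim. Orthogonality of martingale differences, (10) and (11) now yield
$$
\mathbb E\|Sv_N\|^2\le16H^2\sum_{k<N}\eta_k^2\|G_{k,N}S^*\|_{\rm HS}^2\lesssim T^{1/q}/N .
$$

**Step 2: The part driven by the initial error.** Let $\beta_n=\mathbb E\|b_n\|^2$. The vectors $\Xi_k(b_k)$ are martingale differences with second moment at most $4\beta_k$. Hence
$$
\beta_n=\|\Pi_{0,n}V^*\|^2+\sum_{k<n}\eta_k^2\,\mathbb E\|G_{k,n}\Xi_k(b_k)\|^2 . \tag{15}
$$
We claim that, for every $\xi\in\ell^2$,
$$
\sum_{n=k+1}^{N-1}\eta_n\chi_n\|G_{k,n}\xi\|^2\lesssim\chi_k\|\xi\|^2. \tag{16}
$$
Telescoping (8) gives $\sum_{n>k}\eta_n\|G_{k,n}\xi\|^2\le H\|\xi\|^2$. This handles the indices with $u_n\ge u_k/2$, for which $\chi_n\le2\chi_k$. For the other indices, $t_n-t_k>u_k/2$, so $\|G_{k,n}\|^2\lesssim1/u_k$. The last bound in (12) then completes the proof of (16).

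Let $W=\sum_{n<N}\eta_n\chi_n\beta_n$. Multiply (15) by $\eta_n\chi_n$ and sum over $n$. By (10), (12) and (16),
$$
W\le CT^{-\nu}+C\sum_{k<N}\eta_k^2\chi_k\beta_k\le CT^{-\nu}+C\eta_0W .
$$
Taking $\eta_*\le1/(2C)$ gives $W\lesssim T^{-\nu}$. Finally, (15) at $n=N$ gives
$$
\beta_N\lesssim T^{-s}+\sum_{k<N}\frac{\eta_k^2}{u_k}\beta_k\lesssim T^{-s}+\eta_0W\lesssim T^{-s}+\eta_0T^{-\nu}.
$$
Combining this with Step 1 and (14) proves the bound. ∎

### B.2 Proof of Theorem 2: a trajectory

Write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$ and $\mathcal E_k=\mathbb E\|e_k\|^2$. Let $\mathcal F_k$ be generated by $x_0,r_0,\dots,r_{k-1},x_k$. For $k<0$, let $\mathcal F_k$ be trivial and set $e_k=e_0$, $t_k=0$ and $\eta_k=0$.

Let $\varrho_i$ be the supremum over $y$ of the total mass of the measure $|P^i(y,\cdot)-\mu|$. Assumption 3 gives $\varrho_i\le2^{1-\lfloor i/\tau\rfloor}$. In particular, $\varrho_i\le N^{-8}$ for $i\ge m-1$. We take $\eta_*$ small enough that $\eta_0m^4\le1$.

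We use three facts about a bounded function $h$. First, Cauchy–Schwarz gives
$$
\int|h|\,d|P^i(y,\cdot)-\mu|\le\sqrt{\varrho_i}\,\big(P^ih^2(y)+\|h\|^2\big)^{1/2}. \tag{17}
$$
Second, if $h$ is $\mathcal F_l$-measurable and $0\le l\le k$, the Markov property gives
$$
\mathbb E[\Xi_k(h)\mid\mathcal F_l]=\int(Mh)\,\phi\;d\big(P^{k-l}(x_l,\cdot)-\mu\big). \tag{18}
$$
For $l<0$ the left side is zero, by stationarity. Third, if $h$ is $\mathcal F_{k-m}$-measurable and $k\ge0$, then
$$
\mathbb E[h(x_k)^2\mid\mathcal F_{k-m}]\le\|h\|^2+N^{-8}\|h\|_\infty^2, \tag{19}
$$
and the same holds with $x_{k+1}$ in place of $x_k$.

**Step 1: Estimates for one update.**

**Lemma 8.** Suppose that $\|\delta_j\|_{\rm rms}\le\Lambda$ for all $0\le j<k$. There is a constant $C_\Lambda$, depending on $\Lambda$ and the fixed parameters, such that:

1. $\|\delta_k\|_{\rm rms}\le2H+2\sqrt{\mathcal E_{k-m}}+C_\Lambda\eta_0m$.
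2. For $0\le i\le m$,
$$\big\|\mathbb E[\Xi_k(e_k)\mid\mathcal F_{k+1-i}]\big\|_{\rm rms}\le C_\Lambda\big(2^{-i/(2\tau)}\sqrt{\mathcal E_{k-m}}+\eta_0m\big).$$
3. For every deterministic bounded operator $G:\ell^2\to L^2(\mu)$,
$$\big\|G\,\mathbb E[\Xi_k(e_k)\mid\mathcal F_{k-m}]\big\|_{\rm rms}\le C_\Lambda\big(\eta_k\|GS^*\|+N^{-3}\|G\|\big).$$

*Proof.* Constants in this proof may depend on $\Lambda$. Put $f=e_{k-m}$ and $K_l=\langle\phi(x_l),\phi(\cdot)\rangle$, so that $\|K_l\|_\infty\le1$. By (1),
$$
e_k=f+\sum_{j=1}^{\min\{m,k\}}\eta_{k-j}\delta_{k-j}K_{k-j}. \tag{20}
$$
Thus $\|e_k-f\|_\infty$ has root mean square $O(\eta_0m)$. Summing all earlier updates in the same way shows that $\|f\|_\infty$ has root mean square $O(N)$. By (19), each of $f(x_k)$ and $f(x_{k+1})$ has root mean square at most $\sqrt{\mathcal E_{k-m}}+O(N^{-3})$. Part 1 follows, since $\eta_0\ge1/N$.

For part 2, note that $\|\Xi_k(h)\|\le4\|h\|_\infty$. Replacing $e_k$ by $f$ therefore costs $O(\eta_0m)$. The case $i=0$ follows from the preceding bounds. For $i\ge1$, equations (17)–(19) give
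$$
\big\|\mathbb E[\Xi_k(f)\mid\mathcal F_{k+1-i}]\big\|_{\rm rms}^2\le\varrho_{i-1}\,\mathbb E\big[(Mf)(x_k)^2+\|Mf\|^2\big]\lesssim2^{-i/\tau}(\mathcal E_{k-m}+N^{-6}).
$$

For part 3, we treat the terms of (20) separately. By (18), $\|\mathbb E[\Xi_k(f)\mid\mathcal F_{k-m}]\|\le2N^{-8}\|f\|_\infty$, which has root mean square $O(N^{-7})$. For the other terms, put
$$
Y_j=\mathbb E[\delta_{k-j}\Xi_k(K_{k-j})\mid\mathcal F_{k-m}].
$$
Fix $v\in\ell^2$ and let $h=\langle v,\phi(\cdot)\rangle$. Both $\delta_{k-j}$ and $K_{k-j}$ are $\mathcal F_{k-j+1}$-measurable, and $\|MK_{k-j}\|_\infty\le2$. By (17) and (18),
$$
\big|\big\langle v,\mathbb E[\Xi_k(K_{k-j})\mid\mathcal F_{k-j+1}]\big\rangle\big|\le2\sqrt{\varrho_{j-1}}\,\big(\mathbb E[h(x_k)^2\mid\mathcal F_{k-j+1}]+\|h\|^2\big)^{1/2}.
$$
Multiply by $|\delta_{k-j}|$ and condition on $\mathcal F_{k-m}$. Cauchy–Schwarz and (19) give
$$
|\langle v,Y_j\rangle|\le2\sqrt{\varrho_{j-1}}\;\mathbb E[\delta_{k-j}^2\mid\mathcal F_{k-m}]^{1/2}\,\big(2\|Sv\|^2+N^{-8}\|v\|^2\big)^{1/2}.
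$$
By separability, this holds almost surely for all $v$ at once. Taking the supremum over $v=G^*g'$ with $\|g'\|\le1$ yields
$$
\|GY_j\|_{\rm rms}\lesssim2^{-j/(2\tau)}\big(\|GS^*\|+N^{-4}\|G\|\big).
$$
Schedule (3) satisfies $\eta_{k-j}\le(1+j)^p\eta_k$, so $\sum_{j\ge1}2^{-j/(2\tau)}\eta_{k-j}\lesssim\eta_k$. Summing over $j$ proves part 3. ∎

**Step 2: The remainder in (9).** We use the decomposition into lagged martingale differences of McLeish (1975):
$$
\Xi_k(e_k)=\sum_{i=0}^mD_{k,i}+\mathbb E[\Xi_k(e_k)\mid\mathcal F_{k-m}],
$$
where
$$
D_{k,i}=\mathbb E[\Xi_k(e_k)\mid\mathcal F_{k+1-i}]-\mathbb E[\Xi_k(e_k)\mid\mathcal F_{k-i}].
$$
Suppose that $\|\delta_j\|_{\rm rms}\le\Lambda$ for all $j<n$. For fixed $i$, the $D_{k,i}$ are martingale differences in $k$, and they obey the bound in Lemma 8(2). By orthogonality and (10),
$$
\Big\|\sum_{k<n}\eta_kG_{k,n}D_{k,i}\Big\|_{\rm rms}^2\le C_\Lambda'\sum_{k<n}\frac{\eta_k^2}{u_{k,n}}\big(2^{-i/\tau}\mathcal E_{k-m}+\eta_0^2m^2\big).
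$$
Sum over $i$ by the triangle inequality. Bound the conditional means by Lemma 8(3) and (10), again using the triangle inequality. This gives
$$
\|R_n\|_{\rm rms}^2\le C_\Lambda''\bigg[\sum_{k<n}\frac{\eta_k^2}{u_{k,n}}\big(\mathcal E_{k-m}+\eta_0^2m^4\big)+\Big(\sum_{k<n}\frac{\eta_k^2}{u_{k,n}}\Big)^2+N^{-4}\bigg]. \tag{21}
$$

The middle term of (9) is a martingale, and $x_k\sim\mu$. Therefore
$$
\Big\|\sum_{k<n}\eta_k\varepsilon_kG_{k,n}\phi(x_k)\Big\|_{\rm rms}^2\le4H^2\sum_{k<n}\eta_k^2\|G_{k,n}S^*\|_{\rm HS}^2 . \tag{22}
$$

**Step 3: A bound for all iterates.** Put $\Phi_n=(1+t_n)^{-\nu}+\eta_0\le2$. Since $q>1$, the right side of (22) is $O(\eta_0)$ by (10). Thus (9) gives
$$
\mathcal E_n\le C_0\Phi_n+3\|R_n\|_{\rm rms}^2,
$$
where $C_0$ does not depend on $\Lambda$. Set $\Lambda=2H+4\sqrt{C_0}+1$. We prove by induction that
$$
\mathcal E_n\le2C_0\Phi_n\qquad\text{and}\qquad\|\delta_n\|_{\rm rms}\le\Lambda\qquad(0\le n<N). \tag{23}
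$$

Assume (23) for all earlier indices, which is vacuous when $n=0$. Since $\eta_0m\le1$, we have $\Phi_{k-m}\le2\Phi_k$. We also have $\eta_0^2m^4\le\eta_0$ and $N^{-4}\le\eta_0^2$. Substituting into (21) and using (13) gives
$$
\|R_n\|_{\rm rms}^2\lesssim\eta_0(\log N)^2\,\Phi_n .
$$
For small enough $\eta_*$, the right side is at most $C_0\Phi_n/3$. This proves the first half of (23). Lemma 8(1) proves the second half, because $\mathcal E_{n-m}\le4C_0$ and $C_\Lambda\eta_0m\le1$ for small enough $\eta_*$.

**Step 4: The last iterate.** Insert (23) into (21) with $n=N$, and now use (12) in place of (13). We obtain
$$
\|R_N\|_{\rm rms}^2\lesssim\eta_0T^{-\nu}+\eta_0^2. \tag{24}
$$
By (10), (11) and (22), the first two terms of (9) contribute $O(T^{-s}+T^{1/q}/N)$. The theorem follows from (14) and $\eta_0\asymp T/N$. ∎

### B.3 Proof of Proposition 3

Index the $N'$ actual updates by $j$, and let $\vartheta_j$ be the parameter before update $j$. Given the transitions used earlier, the law of the next transition used differs from the stationary transition law by total mass at most $\varrho_{m-1}\le N^{-8}$.

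Consider one update $\theta\mapsto\theta^+$ from a fixed $\theta$, with step size $\eta\le\eta_*$. It always satisfies $\|\theta^+\|\le3\|\theta\|+1$. Put $e=S\theta-V^*$. If the transition is stationary, then $\|V^*\|\le1$ gives
$$
\begin{aligned}
\mathbb E\|\theta^+\|^2&\le\|\theta\|^2-2\eta\langle e+V^*,Me\rangle+8\eta^2(H^2+\|e\|^2)\\
&\le\|\theta\|^2+\eta\big(4\|e\|-\|e\|^2/H\big)+8\eta^2H^2\le\|\theta\|^2+C .
\end{aligned}\tag{25}
$$
Along the trajectory it follows that $\mathbb E\|\vartheta_{j+1}\|^2\le(1+CN^{-8})\,\mathbb E\|\vartheta_j\|^2+C$. Hence $\mathbb E\|\vartheta_j\|^2\lesssim N$ for all $j$.

Let $F_j(\theta)$ be the expected final squared error when updates $j,\dots,N'-1$ start from $\theta$ and use independent stationary transitions. By (25), $0\le F_j(\theta)\lesssim\|\theta\|^2+N$. Changing the law of one transition therefore gives
$$
\big|\mathbb EF_{j+1}(\vartheta_{j+1})-\mathbb EF_j(\vartheta_j)\big|\lesssim N^{-8}\big(\mathbb E\|\vartheta_j\|^2+N\big)\lesssim N^{-7}.
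$$
Summing over $j$ shows that the risk is at most $F_0(0)+O(N^{-6})$. The independent case of Theorem 2, with $N'$ samples, bounds $F_0(0)$. ∎

### B.4 Proof of Proposition 4

Here $C$ depends only on $s,q,p,c_\lambda$. Reversibility makes $B$ self-adjoint, with $\Sigma/H\preceq B\preceq2I$. Let $A=\prod_i(I-\eta_iB)$ be a product over steps of total intrinsic time $t$. Then
$$
0\preceq A\preceq(I+tB)^{-1}\preceq(I+t\Sigma/H)^{-1}.
$$
Thus $\|A^{1/2}\Sigma^{\alpha/2}\|^2\le(H/t)^\alpha$ for $\alpha\in[0,1]$.

By the polar decomposition of $S$, we can write $V^*=S\Sigma^{(s-1)/2}v$ with $\|v\|\le1$. Taking the product over all steps gives
$$
\|\Pi_{0,N}V^*\|^2\le\|\Sigma^{1/2}A^{1/2}\|^2\,\|A^{1/2}\Sigma^{(s-1)/2}\|^2\le(H/T)^s .
$$

Also $0\preceq SAS^*\preceq L(I+tL/H)^{-1}$. The Hilbert–Schmidt norm is monotone on positive operators, so $\|G_{k,N}S^*\|_{\rm HS}^2\le C(H/u_k)^{2-1/q}$. In (22) we may replace $4H^2$ by $\sigma^2$. By (9) and (11),
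$$
\mathcal E_N\le C\Big[\Big(\frac HT\Big)^s+\frac{H^2\sigma^2}N\Big(\frac TH\Big)^{1/q}\Big]+3\|R_N\|_{\rm rms}^2 .
$$
The stated $\eta_0$ balances the two terms in brackets. Apply (24) with any $\nu\in(1-1/q,1)$. Then $\eta_0T^{-\nu}=o(T^{1/q}/N)$. Moreover, $\eta_0^2=O(T^{2-2s-2/q})=o(T^{-s})$, since $s>2-2/q$. The remainder is therefore of lower order. ∎

## C Proof of Theorem 5

All instances use the same chain, with states $\mathsf a_1,\dots,\mathsf a_d$, $\mathsf b_\pm$ and $\mathsf c_\pm$.

- From $\mathsf a_i$, it moves to $\mathsf b_+$ or $\mathsf b_-$ with equal probability.
- From $\mathsf b_\pm$, it stays or moves to $\mathsf c_\pm$ with equal probability, keeping its sign.
- From $\mathsf c_\pm$, it moves to a uniformly chosen $\mathsf a_i$.

The invariant distribution is $\mu(\mathsf a_i)=1/(4d)$, $\mu(\mathsf b_\pm)=1/4$ and $\mu(\mathsf c_\pm)=1/8$. From any state, four steps lead to a uniformly chosen $\mathsf a_i$ with probability at least $1/8$. Since $(7/8)^6<1/2$, Assumption 3 holds. When $d=1$ we write $\mathsf a$ for $\mathsf a_1$.

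We give distinct states orthogonal features, with $\|\phi(x)\|^2=\alpha(x)$. Unless specified, $\alpha(x)=0$. Then $L$ is multiplication by $\alpha(x)\mu(x)$. Update (1) changes only the value at $x_k$, by $\eta_k\alpha(x_k)\delta_k$. Put
$$
\lambda=2^{-q}/(1+T).
$$
We repeatedly use $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$.

### C.1 Proof of (5)

In both instances below, $d=1$ and $V^*$ takes values in $[0,1]$. The reward is $r=V^*(x)-\gamma V^*(x')$. Its value function is $V^*$, and $\varepsilon_k=0$. The arguments apply to both sampling models.

**A slowly learned target.** Take $\alpha(\mathsf c_+)=\lambda$ and $V^*=(\lambda/8)^{s/2}\mathbf 1_{\mathsf c_+}$. Assumptions 1 and 2 hold, and
$$
-e_n(\mathsf c_+)=(\lambda/8)^{s/2}\prod_{k<n}\big(1-\lambda\eta_k\mathbf 1\{x_k=\mathsf c_+\}\big).
$$
The product is always nonnegative, and it is at least $1/2$ when $t_n\le T$. Such indices carry at least half the mass of $\omega$. Hence $\mathcal R\gtrsim\lambda^s$.

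**A quickly learned target.** Take $\alpha(\mathsf a)=1$, $\alpha(\mathsf c_+)=\lambda$ and $V^*=2^{-s}\mathbf 1_{\mathsf a}$. The nonzero eigenvalues are $1/4$ and $\lambda/8$, so Assumptions 1 and 2 hold.

Put $y_k=-e_k(\mathsf a)$ and $z_k=-e_k(\mathsf c_+)$. Then $y_0=2^{-s}$, $z_0=0$, and
$$
y_{k+1}=\big(1-\eta_k\mathbf 1\{x_k=\mathsf a\}\big)y_k,\qquad z_{k+1}=z_k+\lambda\eta_k\mathbf 1\{x_k=\mathsf c_+\}(\gamma y_k-z_k).
$$
Both sequences are nonnegative, and $y_k\ge y_0/2$ whenever $t_k\le1/2$. If $1/2<t_n\le T$, the indices $k<n$ with $t_k\le1/2$ have total step size at least $1/2$. In that case
$$
\mathbb Ez_n\ge\frac{\gamma\lambda}2\sum_{k<n}\eta_k\,\mathbb E\big[\mathbf 1\{x_k=\mathsf c_+\}y_k\big]\ge\frac{\gamma\lambda y_0}{64}.
$$
Thus $\mathbb E(y_n+z_n)\gtrsim\lambda$ for every $n$ with $t_n\le T$. Averaging over $\omega$ and applying Jensen's inequality gives $\mathcal R\gtrsim\lambda^2$. The two instances together prove (5).

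### C.2 Proof of (6)

Assume $T\ge1$. For each $n$ with $t_n\ge T$, let $I_n=\{k<n:t_n-t_{k+1}<T\}$. The step sizes in $I_n$ sum to a number in $[T,T+1]$. For the other $n$, let $I_n$ be empty. Define
$$
w_k=\frac{\eta_k}T\sum_{n:\,k\in I_n}\omega_n .
$$
Then $0\le w_k\le\eta_k/T$ and $1/2\le\sum_kw_k\le2$.

Take $d=\lceil(2T)^{1/q}\rceil$ and $\alpha(\mathsf a_i)=d^{1-q}$. The $d$ nonzero eigenvalues equal $d^{-q}/4$, so Assumption 2 holds. Give reward $\pm1$ to the transitions $\mathsf a_i\to\mathsf b_\pm$, and reward zero to all others. Then $V^*=0$.

Fix $i$. Unrolling the updates gives $\widehat V(\mathsf a_i)=\sum_kW_kr_k$, where
$$
W_k=d^{1-q}\eta_k\mathbf 1\{x_k=\mathsf a_i\}\sum_{n>k}\omega_n\prod_{k<l<n}\big(1-d^{1-q}\eta_l\mathbf 1\{x_l=\mathsf a_i\}\big).
$$
Given the times of the visits to $\mathsf a_i$, the rewards at those times are independent uniform signs. Hence $\mathbb E\widehat V(\mathsf a_i)^2=\sum_k\mathbb EW_k^2$.

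In both sampling models, $\Pr(x_l=\mathsf a_i\mid x_k=\mathsf a_i)\le1/d$ for $l>k$. For $k\in I_n$, the product above therefore has conditional mean at least $1-d^{-q}T\ge1/2$. It follows that
$$
\mathbb E[W_k\mid x_k=\mathsf a_i]\ge\tfrac12d^{1-q}Tw_k .
$$
By Jensen's inequality,
$$
\mathbb E\widehat V(\mathsf a_i)^2\ge\frac{d^{2-2q}T^2}{16d}\sum_kw_k^2\gtrsim T^{1/q}\sum_kw_k^2 .
$$
The states $\mathsf a_i$ have total mass $1/4$, which proves (6).

### C.3 Proof of (7)

Take $d=1$, $\alpha(\mathsf a)=1$ and $\alpha(\mathsf c_+)=\lambda$, with the rewards of Section C.2. Again $V^*=0$. Put $y_k=V_k(\mathsf a)$ and $z_k=V_k(\mathsf c_+)$.

Let $\mathcal G$ record the letter $\mathsf a$, $\mathsf b$ or $\mathsf c$ of each state along the trajectory, without its sign. Given $\mathcal G$, the signs of the successive cycles are independent and uniform. Since $y_k$ is a linear combination of these signs, $\mathbb E[y_k\mid\mathcal G]=0$.

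Let $\bar z_k=\mathbb E[z_k\mid\mathcal G]$. It changes only at times $k$ with letter $\mathsf c$. At such a time, let $j=j(k)$ be the preceding visit to $\mathsf a$, and let $\varsigma$ be the sign of the current cycle. Then
$$
y_k=(1-\eta_j)y_j+\eta_j\varsigma,\qquad z_{k+1}=z_k+\lambda\eta_k\mathbf 1\{\varsigma=1\}(\gamma y_k-z_k).
$$
Given $\mathcal G$, the sign $\varsigma$ is independent of $y_j$ and of $z_k=z_j$. Therefore
$$
\bar z_{k+1}=\Big(1-\frac{\lambda\eta_k}2\Big)\bar z_k+\frac{\gamma\lambda}2\,\eta_k\eta_{j(k)} .
$$
If $\mathsf a$ has not yet been visited, then $y_k=z_k=0$, and the identity holds with $\eta_{j(k)}=0$.

All terms in this recursion are nonnegative. Keeping those with $k\in I_n$ gives
$$
\bar z_n\ge\frac{\gamma\lambda}4\sum_{k\in I_n}\mathbf 1\{x_k\in\{\mathsf c_+,\mathsf c_-\}\}\,\eta_k\eta_{j(k)} .
$$
For $0\le j\le k-2$, the probability that time $k$ has letter $\mathsf c$ and $j(k)=j$ is $\frac14\cdot2^{-(k-j-1)}$. Taking expectations and averaging over $\omega$ yields
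$$
\mathbb E\widehat V(\mathsf c_+)\ge\frac{\gamma\lambda T}8\sum_kw_k\sum_{j=0}^{k-2}2^{j-k}\eta_j .
$$
Since $\lambda T\asymp1$ and $\mu(\mathsf c_+)=1/8$, Jensen's inequality proves (7). ∎

## D Proofs of the optimal rates

### D.1 Proof of Theorem 1

**Step 1: Upper bounds.** With independent transitions, apply Theorem 2 with $\eta_0=\eta_*N^{1/\kappa-1}$. Then $T\asymp N^{1/\kappa}$, and the risk is $O(N^{-\bar s/\kappa})$. The same choice in Proposition 3, with $N'$ in place of $N$, gives $O((N/\log N)^{-\bar s/\kappa})$ on a trajectory.

For schedule (3) on a trajectory, let $\kappa'=\max\{\bar s+1/q,\,1+\bar s/2\}>1$ and $\eta_0=N^{1/\kappa'-1}$. Theorem 2 gives risk $O(N^{-\bar s/\kappa'})$. If $s\ge2-2/q$, then $\kappa'=\kappa$. Otherwise $\bar s/\kappa'=2s/(s+2)$.

**Step 2: A lower bound in both models.** Fix $(\eta,\omega)$, write $\mathcal R=\mathcal R(\eta,\omega)$, and take $T$ and $w$ from Theorem 5. Put $Z=\sum_kw_k^2$. Cauchy–Schwarz gives $Z\ge1/(4N)$.

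If $T\le N^{1/\kappa}$, then (5) gives $\mathcal R\gtrsim N^{-\bar s/\kappa}$. Otherwise $T\le N$ forces $\kappa=\bar s+1/q$, and (6) gives $\mathcal R\gtrsim T^{1/q}/N\ge N^{-\bar s/\kappa}$. This proves the first two statements of the theorem.

**Step 3: Non-increasing schedules on a trajectory.** Let $s\le2$. If $T\le N^{2/(s+2)}$, then (5) gives $\mathcal R\gtrsim N^{-2s/(s+2)}$.

Otherwise $T\ge8$, so $\sum_{k\ge2}w_k\ge1/2-2/T\ge1/4$. Monotonicity gives $\eta_{k-2}\ge\eta_k\ge Tw_k$. Keeping only $j=k-2$ in (7), and using Cauchy–Schwarz, we obtain
$$
\mathcal R\gtrsim\Big(T\sum_{k\ge2}w_k^2\Big)^2\gtrsim\Big(\frac TN\Big)^2\ge N^{-\frac{2s}{s+2}} .
$$
The instances behind (5) and (7) have at most two features.

**Step 4: Arbitrary schedules on a trajectory.** Let $s<2-2/q$ and $n=N/\log N$. We may assume $\mathcal R\le n^{-s/\kappa}$, since otherwise there is nothing to prove. Then (5) gives $T\gtrsim n^{1/\kappa}$. We claim that
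$$
Z\gtrsim1/n . \tag{26}
$$

Let $J=\lceil40NZ\rceil$. If $J>N$, then (26) is immediate. Otherwise, partition $\{0,\dots,N-1\}$ into at most $2N/J$ intervals of length at most $J$. By Cauchy–Schwarz,
$$
\sum_{\text{intervals }I}\Big(\sum_{k\in I}w_k\Big)^2\ge\frac J{8N}\ge5Z .
$$
In the expansion of the left side, the diagonal terms contribute $Z$, and adjacent indices contribute at most $2Z$. Hence
$$
\sum_{2\le k-j\le J}w_jw_k\ge Z\ge\frac1{4N}.
$$
Since $\eta_j\ge Tw_j$, inequality (7) gives $\mathcal R\gtrsim4^{-J}(T/N)^2$. Therefore
$$
4^J\gtrsim n^{(2+s)/\kappa}N^{-2}.
$$
The condition $0<s<2-2/q$ implies $\kappa<1+s/2$. The right side thus grows as a positive power of $N$, so $J\gtrsim\log N$. This proves (26).

If $\kappa=s+1/q$, then (5), (6) and (26) give $\mathcal R\gtrsim T^{-s}+T^{1/q}/n\gtrsim n^{-s/\kappa}$. If $\kappa=1$, use $Z\le(\max_kw_k)\sum_kw_k\le2/T$. Together with (26) this gives $T\lesssim n$, and (5) yields $\mathcal R\gtrsim n^{-s}$. ∎

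### D.2 Proof of the benchmark (2)

We embed the standard regression construction in $\mathcal P$. Let $d=\lceil N^{1/(sq+1)}\rceil$, and take $2d$ states with every row of $P$ uniform. Give the states orthogonal features of squared norm $(2d)^{1-q}$, so that $L=(2d)^{-q}I$.

Put $h=\frac12(2d)^{-sq/2}$. For $z\in\{\pm1\}^d$, let the reward be a random sign, independent of the next state, with mean $hz_i$ at state $2i-1$ and mean $-hz_i$ at state $2i$. The mean reward averages to zero over states, so it equals $V^*$. Assumptions 1–3 hold.

Changing one coordinate of $z$ changes the law of the data by Kullback–Leibler divergence $O(Nh^2/d)=O(1)$ in both sampling models. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), a uniform $O(1)$ bound on these divergences forces every estimator of $z$ to have worst-case expected Hamming error $\Omega(d)$.

Estimate $z_i$ by the sign of $\widehat V(2i-1)$. Each wrong sign contributes at least $h^2/(2d)$ to the squared error. The worst-case risk is therefore $\Omega(h^2)=\Omega(N^{-sq/(sq+1)})$. ∎
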